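\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\par\noindent\textbf{Proof:}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\ev}{\textit{eliminate}(\textit{veto})}
\newcommand{\vote}[1]{\langle #1\rangle}

\title{One Vote per Pair: A Short Proof that\\ Veto Elimination is NP-Hard to Manipulate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Davies, Narodytska and Walsh proved that manipulation by one voter is NP-complete for the elimination version of veto voting, with unweighted votes and an unbounded number of candidates. We give a short, self-contained proof by reduction from \textsc{Clique}. The candidates are the vertices of the graph and two others, there are three types of vote, and the analysis rests on a single count of vetoes. The reduction is correct however ties are broken. A padding step gives the same result for Coombs' rule.
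\end{abstract}

\section{Introduction}

A group can choose among several options by repeatedly discarding the one that the most members like least. This is the rule \ev. Coombs' rule proceeds in the same way, but halts when some option is the favourite of a majority. Under either rule, a voter may gain by lying about her preferences, since an early elimination affects all the later ones. \citet{btt} suggested that such manipulation matters less if a successful lie is hard to compute. Finding one is NP-hard for single transferable voting \citep{bo} and for the rules of Nanson and Baldwin \citep{nwx}.

\citet{dnw} added \ev\ and Coombs' rule to this list (their Theorems 3 and 6), answering a question of \citet{ct}. Their reduction from exact cover has seven groups of candidates and a table of votes with 37 numbered lines. Its analysis runs through four phases, and uses a system of inequalities between constants and a particular tie-breaking order.

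We reprove both theorems with a much smaller construction. The idea is to cast one vote for every ordered pair of vertices of a graph, \emph{whether or not they are adjacent}. An eliminated vertex then passes one veto to each remaining vertex, so the vertices stay tied whichever of them are removed. No gadget is needed to offer the manipulator her choices or to remember them. The only result we assume is that \textsc{Clique} is NP-complete \citep{karp}: given a graph and an integer $k$, decide whether the graph has $k$ pairwise adjacent vertices.

\section{Background}

A \emph{vote} is a strict ranking of all the candidates, and a \emph{profile} is a list of votes. Votes are unweighted. In each round, a vote \emph{vetoes} the candidate it ranks lowest among those that remain.

\begin{description}
\item[Eliminate(veto):] Each round removes a candidate with the most vetoes. The last candidate left wins.
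\item[Coombs' rule:] The rounds are the same, but each is preceded by a test. If more than half of the votes rank the same remaining candidate highest, that candidate wins at once.
\item[Manipulation:] The input is a set of candidates, a profile and a preferred candidate $p$. The question is whether one further vote can make $p$ the winner.
\end{description}

Ties may be broken by any polynomial-time rule, or in favour of the manipulator. Manipulation is then in NP for both voting rules, as we can guess the extra vote and the order of elimination and check each round. The hardness proofs assume nothing about tie-breaking.

\section{Eliminate(veto)}

In the election below, the manipulator is free to choose vertices to eliminate, but removing two non-adjacent ones too early is fatal to $p$. The danger ends when an auxiliary candidate $w$ is eliminated, and this takes $k$ vertices.

\begin{theorem}\label{thm:veto}
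With unweighted votes, one manipulator and an unbounded number of candidates, manipulation of \ev\ is NP-complete.
\end{theorem}

\begin{proof}
Take an instance of \textsc{Clique} with vertex set $V=\{1,\ldots,n\}$. We may assume that $k\geq 3$ and, after adding isolated vertices, that $n\geq k^2$. Put $b=n-k(k-2)$, which is positive.

The candidates are $V\cup\{p,w\}$. We list votes \emph{from worst to best}. The vote $\vote{c_1,\ldots,c_j}$ begins with $c_1,\ldots,c_j$ and continues with the other candidates in the order
\[
w,\ 1,\ 2,\ \ldots,\ n,\ p.
\]
Let $P$ be the following profile.
\begin{center}
\begin{tabular}{|c|c|l|}
\hline
Copies & Vote & Range\\
\hline
$1$ & $\vote{x,y,p}$ & each pair of non-adjacent vertices $x<y$\\
$1$ & $\vote{x,y,w}$ & each other ordered pair of distinct $x,y\in V\cup\{p\}$\\
$b$ & $\vote{w}$ & \\
\hline
\end{tabular}
\end{center}
Thus every ordered pair of distinct members of $V\cup\{p\}$ begins exactly one vote of $P$. The non-manipulators cast \emph{two} copies of $P$. These $O(n^2)$ votes can be written down in polynomial time.

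In a given round, let $\sigma(c)$ be the number of vetoes that $c$ receives from one copy of $P$. Call a remaining candidate \emph{weakest} if it maximizes $\sigma$. In the whole election, $c$ has $2\sigma(c)+1$ vetoes if the manipulator vetoes it, and $2\sigma(c)$ otherwise. So, however ties are broken:
\begin{itemize}
\item[(A)] only a weakest candidate can be eliminated;
\item[(B)] if the manipulator vetoes a weakest candidate, that candidate is eliminated.
\end{itemize}

\paragraph{Counting vetoes.}
Suppose that the set of eliminated candidates is $S\subseteq V$. Let $t=|S|$, and let $\mu$ be the number of unordered pairs of non-adjacent vertices in $S$. Each remaining $y\in V\cup\{p\}$ is vetoed by the $n$ votes of $P$ that begin with $y$, and by the $t$ votes that begin with $x,y$ for some $x\in S$. This leaves the $b$ votes $\vote{w}$ and the $t(t-1)$ votes that begin with two members of $S$. Exactly $\mu$ of these veto $p$, and the rest veto $w$. Hence
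\begin{equation}\label{eq:scores}
\begin{aligned}
\sigma(v)&=n+t \qquad\text{for every } v\in V\setminus S,\\
\sigma(p)&=n+t+\mu,\\
\sigma(w)&=b+t(t-1)-\mu \;=\; n+t-\mu-(k-t)(k+t-2).
\end{aligned}
\end{equation}
In particular, $\sigma(w)<n+t$ when $t<k$, and $\sigma(w)=n+k-\mu$ when $t=k$.

\paragraph{A manipulation gives a clique.}
Suppose that $p$ wins. While the eliminated candidates are fewer than $k$ vertices, $w$ is not weakest. By (A), the first $k$ rounds therefore eliminate a set $S$ of $k$ vertices. If $\mu>0$ for this set, then $p$ is the only weakest candidate in round $k+1$ by (\ref{eq:scores}), and is eliminated. So $\mu=0$, and $S$ is a clique.

\paragraph{A clique gives a manipulation.}
Given a clique $\{v_1,\ldots,v_k\}$, the manipulator casts $\vote{v_1,\ldots,v_k,w}$. We check, round by round, that she vetoes a weakest candidate. By (B), the candidates are then eliminated in the order of her list, which ends with $p$.

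\medskip
\noindent$\triangleright$ \emph{Rounds $1$ to $k+1$.}
Here $S=\{v_1,\ldots,v_t\}$ with $0\leq t\leq k$, so $\mu=0$ and no score in (\ref{eq:scores}) exceeds $n+t$. She vetoes $v_{t+1}$ if $t<k$, and $w$ if $t=k$. In both cases that candidate has score $n+t$.

\medskip
\noindent$\triangleright$ \emph{Later rounds.}
Now $w$ and a set $S\subsetneq V$ have been eliminated, and she vetoes the smallest remaining vertex $v$. Scores depend only on which candidates remain, so we can start from (\ref{eq:scores}) for this $S$ and transfer the vetoes of $w$. These come from the votes $\vote{w}$ and $\vote{x,y,w}$ with $x,y\in S$, so all of them pass to $v$. As $2\mu\leq t(t-1)$,
\[
\sigma(v)=n+t+b+t(t-1)-\mu\;\geq\; n+t+\mu=\sigma(p).
\]
Every other remaining vertex has score $n+t$. Hence $v$ is weakest.
\end{proof}

\section{Coombs' Rule}

Under Coombs' rule, the majority test could end the election above before the clique has been checked. We add votes so that $p$ can have a majority only after that check.

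\begin{theorem}\label{thm:coombs}
With unweighted votes, one manipulator and an unbounded number of candidates, manipulation of Coombs' rule is NP-complete.
\end{theorem}

\begin{proof}
Let $N=n(n+1)+b$ be the number of votes in $P$. Add candidates $d_1,\ldots,d_N$, and rank them above all the old candidates in each vote of $P$, with $d_N$ best. For each $j\in\{1,\ldots,N\}$, add one vote in which $w$ is best, $p$ is second best and $d_j$ is worst, the rest being in any order. The non-manipulators cast two copies of this enlarged profile, so there are $4N+1$ votes including the manipulator's. With $\sigma$ counted in the enlarged profile, (A) and (B) still hold.

As long as only vertices have been eliminated, we have two further facts.
\begin{itemize}
\item[(i)] The scores (\ref{eq:scores}) are unchanged and $\sigma(d_j)=1<\sigma(p)$ for all $j$. The weakest candidates are therefore the same as before.
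\item[(ii)] Of the $4N$ non-manipulators, $2N$ rank $w$ highest and $2N$ rank $d_N$ highest.
\end{itemize}

Suppose that $p$ wins. By (ii), this cannot happen while only vertices have been eliminated, so the count continues through all such rounds. By (i), the argument of Theorem~\ref{thm:veto} applies: the first $k$ rounds remove $k$ vertices, and $p$ survives round $k+1$ only if they form a clique.

Conversely, given a clique $\{v_1,\ldots,v_k\}$, let the manipulator's list begin with $v_1,\ldots,v_k,w$ and end with $p$. By (ii), nobody has a majority while only vertices have been eliminated. By (i) and (B), the first $k+1$ rounds remove $v_1,\ldots,v_k,w$ as before. Now $p$ is highest in $2N+1$ votes, and wins.
\end{proof}

\section{Other Related Work}

A related problem asks whether a candidate wins for \emph{some} way of breaking ties. \citet{mnw} showed that it is NP-complete for both rules considered here. They adapted the construction of Davies, Narodytska and Walsh so that tie-breaking does the manipulator's work. Doubling the votes, a familiar device, lets us use this connection in the opposite direction.

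The closest work to ours is that of \citet{bbp}, who gave an alternative hardness proof for the tie-breaking problem for \ev, which they call Sequential-Veto-Loser. Together with (A) and (B), their result also yields Theorem~\ref{thm:veto}, and this is the shortest other route that we know. We describe their reduction from memory. It starts from \textsc{Clique} in regular graphs, gives each vertex a companion candidate to absorb its vetoes, and has an auxiliary candidate that becomes removable once a $k$-clique has been eliminated. The choice of \textsc{Clique} and the role of our $w$ should accordingly be credited to them. Votes that transfer only when both ends of an edge have been deleted also occur in work on electoral control; see, for example, \citet{bhak}.

Our simplification is to use all ordered pairs, including the non-edges and the pairs containing $p$. The scores of the vertices in (\ref{eq:scores}) then do not depend on the graph at all. We need neither regularity nor companion candidates, and the rounds after the elimination of $w$ are settled by one inequality.

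\citet{dnw} also prove hardness for elimination versions of truncated scoring rules. Those results have separate reductions, which we do not revisit.

\section{Conclusions}

We have reproved that manipulation by one unweighted voter is NP-complete for \ev\ and for Coombs' rule when the number of candidates is unbounded. For the first rule, two candidates besides the vertices and three types of vote suffice. For the second, one more type of vote and a set of dummy candidates delay the majority. In both reductions, a clique lets the manipulator win without any tie for elimination, and without a clique she loses however ties are broken. As with the original theorems, these results concern the worst case, and do not show that typical elections are hard to manipulate.

\end{document}
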